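\documentclass[12pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[subsection]
\newtheorem{example}{Example}[subsection]

\title[Admissible Isotonic Regression Estimators]{A Short Proof of the Admissibility Theorem for Isotonic Regression Estimators of Order Restricted Location/Scale Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

For a general bivariate location/scale model with $\theta_1\le\theta_2$, Garg and Misra determined which isotonic regression estimators of $\theta_1$ or $\theta_2$ are admissible within their class under squared error loss. We give a short, self-contained proof that uses no stochastic orders. In the location model, the risk-minimizing weight is obtained by taking running averages, twice, of the product of a centred regression function and a reversed hazard rate. The hypotheses make this product monotone, and running averages preserve monotonicity. The same argument covers the scale model and gives a formula for the limiting endpoint of the interval of admissible weights.

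\medskip
\noindent\textbf{Keywords:} Admissibility; Isotonic regression; Location/Scale model; Mixed estimators; Monotone l'H\^opital rule; Reversed hazard rate.

\section{\textbf{Introduction}}

Let $(X_1,X_2)$ have Lebesgue density
\[
f(x_1-\theta_1,x_2-\theta_2)\qquad\text{or}\qquad
\frac1{\theta_1\theta_2}f\Big(\frac{x_1}{\theta_1},\frac{x_2}{\theta_2}\Big),
\]
where $f$ is known and the unknown parameters satisfy $\theta_1\le\theta_2$. In the first (location) model, an estimate $a$ of $\theta_i$ incurs the loss $(a-\theta_i)^2$. With $Z_i=X_i-\theta_i$ and $c_{0,i}=E[Z_i]$, the best equivariant estimator of $\theta_i$ is $X_i-c_{0,i}$. In the second (scale) model, the observations and parameters are positive and the loss is $(a/\theta_i-1)^2$. With $Z_i=X_i/\theta_i$ and $c_{0,i}=E[Z_i]/E[Z_i^2]$, the best equivariant estimator is $c_{0,i}X_i$.

These estimators ignore the order restriction. Isotonic regression modifies a pair of estimators $(d_1,d_2)$ by using $\alpha d_1+(1-\alpha)d_2$ whenever $d_1>d_2$. Fix constants $\nu$ and $\beta$, positive in the scale model, and write $x_+=\max\{x,0\}$. The resulting estimators of $\theta_1$ and $\theta_2$ are
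\begin{align}
\delta_{1,\alpha}&=d_1+(\alpha-1)(d_1-d_2)_+,
&(d_1,d_2)&=(X_1-c_{0,1},X_2-\nu)\text{ or }(c_{0,1}X_1,\nu X_2),\label{d1}\\
\delta_{2,\alpha}&=d_2+\alpha(d_1-d_2)_+,
&(d_1,d_2)&=(X_1-\beta,X_2-c_{0,2})\text{ or }(\beta X_1,c_{0,2}X_2),\label{d2}
\end{align}
according to the model. Put $\mathcal D_{1,\nu}=\{\delta_{1,\alpha}:\alpha\in\Re\}$ and $\mathcal D_{2,\beta}=\{\delta_{2,\alpha}:\alpha\in\Re\}$.

Such estimators, also known as mixed estimators, go back to \citet{katz}. Their admissibility within the class was studied by \citet{ks} for independent normal variables and by \citet{pk} for a bivariate normal vector. \citet{ms} treated exponential location parameters. \citet{gm} found the admissible members of $\mathcal D_{1,\nu}$ and $\mathcal D_{2,\beta}$ for general $f$. Their main result is Theorem 3.1.1, on the smaller location parameter, and their Theorems 3.2.1, 4.1.1 and 4.2.1 are its analogues for the other three problems. They express the risk-minimizing weight as an expectation under an auxiliary family of distributions, show that the family is likelihood ratio ordered, pass to the usual stochastic order, and apply a comparison result of \citet{mv}. A continuity argument then gives admissibility. \citet{gmsim} follow the same route for simultaneous estimation, and note that the limiting weight requires a separate argument.

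In this paper we prove the four theorems by elementary calculus. We keep the first step of \citet{gm}, the minimization of a quadratic risk, and replace the rest of the monotonicity proof by two observations. First, the minimizing weight is a quotient whose numerator and denominator have an explicit ratio of second derivatives; see \eqref{key}. Second, their hypothesis on a two-variable function $k_i(z,\lambda)$ is needed only to fix the sign of a function of one variable. What remains is the fact that a running average of a monotone function is monotone. No auxiliary distributions, stochastic orders or continuity arguments occur, and the endpoints need no separate treatment.

Section 2 contains the elementary facts that we use, with proofs. Section 3.1 proves the main theorem, and Section 3.2 deals with the larger location parameter. Sections 4.1 and 4.2 treat the scale parameters. The theorems are numbered as in \citet{gm}.

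\section{\textbf{Notations, Definitions and Preliminary Results}}

The words increasing and decreasing are used in the weak sense, and alternatives in parentheses are to be read together. As is implicit in \citet{gm}, the estimators in the class under study are assumed to have finite risks.

We work on an interval $(\ell,b)$ with $b$ finite, where $\ell=-\infty$ in the location model and $\ell=0$ in the scale model. Write $Jg(t)=\int_\ell^t g(z)\,dz$. By Fubini's theorem,
\begin{equation}\label{fub}
J^2g(t)=\int_\ell^t(t-z)g(z)\,dz,\qquad
2J^3g(t)=\int_\ell^t(t-z)^2g(z)\,dz,
\end{equation}
whenever the right sides converge absolutely.

The first proposition is the integral form of the monotone l'H\^opital rule, often attributed to Gromov; see \citet{pin} and \citet{ep}.

\begin{proposition}\label{avg}
Let $p$ and $q>0$ be integrable on $(\ell,b)$. If $p/q$ is decreasing on $(\ell,b)$, then $Jp/Jq$ is decreasing on $(\ell,b]$. The two ratios have the same limit, possibly infinite, at $\ell$.
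\end{proposition}

\begin{proof}
Let $\ell<s<t\le b$. The number $m=Jp(s)/Jq(s)$ is a weighted average of $p/q$ over $(\ell,s)$, so $(p/q)(s)\le m\le(p/q)(\ell+)$. This gives the limit. It also gives $p\le mq$ on $(s,t)$, and hence $Jp(t)\le mJq(t)$.
\end{proof}

\begin{definition}
Let $-\infty\le m\le M\le\infty$. A class $\{\delta_\alpha:\alpha\in\Re\}$ has \emph{admissible range} $[m,M]$ if
\begin{itemize}
\item[(i)] $\delta_\alpha$ is admissible within the class exactly when $m\le\alpha\le M$, and
\item[(ii)] $\delta_\alpha$ dominates $\delta_\gamma$ whenever $\gamma<\alpha\le m$ or $M\le\alpha<\gamma$.
\end{itemize}
\end{definition}

The second proposition is a quadratic case of a familiar device; compare \citet{bz}.

\begin{proposition}\label{quad}
Suppose that, for each parameter value $\lambda$, the risk of $\delta_\alpha$ is a strictly convex quadratic in $\alpha$, minimized at $a(\lambda)$. Then the class has admissible range $[\inf a,\sup a]$.
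\end{proposition}

\begin{proof}
Of two weights, the one nearer to $a(\lambda)$ has strictly smaller risk at $\lambda$. This proves (ii) and inadmissibility outside the range. Let $\alpha$ be in the range. If $\gamma>\alpha$, some $a(\lambda)$ lies below $(\alpha+\gamma)/2$; if $\gamma<\alpha$, some $a(\lambda)$ lies above it. At that $\lambda$, the estimator $\delta_\gamma$ is strictly worse than $\delta_\alpha$.
\end{proof}

\section{\textbf{Isotonic Regression Estimators of Order Restricted Location Parameters}}

Let $\lambda=\theta_2-\theta_1\ge0$ and $Z=Z_2-Z_1$. Denote the density and distribution function of $Z$ by $f_Z$ and $F_Z$, and put $\psi_i(z)=E[Z_i\mid Z=z]$. The hypotheses below require $\psi_i$ to be defined on a half-line $(-\infty,b)$, so we take $f_Z>0$ there. Remark \ref{supp} covers smaller supports.

\subsection{\textbf{Estimators of the Smaller Location Parameter $\theta_1$}}

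Put $b=\nu-c_{0,1}$, $t=b-\lambda$ and $u=c_{0,1}-\psi_1$. By \eqref{d1},
\[
\delta_{1,\alpha}-\theta_1=Z_1-c_{0,1}+(\alpha-1)(t-Z)_+ .
\]
The risk is therefore a strictly convex quadratic in $\alpha$. Conditioning on $Z$ and using \eqref{fub}, we find that its minimizer is
\begin{equation}\label{key}
\alpha_1(\lambda)=1+\frac{E[u(Z)(t-Z)_+]}{E[(t-Z)_+^2]}
=1+\frac{J^2(uf_Z)(t)}{J^2(2F_Z)(t)}.
\end{equation}
All the integrals converge absolutely, because finite risks make $Z_1$ and $(b-Z)_+$ square integrable. The hypotheses of \citet{gm} involve the function
\[
k_1(z,\lambda)=\frac{\psi_1(z+b-\lambda)-c_{0,1}}{z}=\frac{u(t+z)}{|z|},\qquad z<0,\ \lambda\ge0.
\]

\begin{lemma}\label{main}
Let $f_Z$ be log-concave (log-convex) on $(-\infty,b)$.
\begin{itemize}
\item[(a)] If $\psi_1$ is increasing on $(-\infty,b)$ and $k_1(\cdot,\lambda)$ is increasing (decreasing) for each $\lambda\ge0$, then $\alpha_1(\lambda)$ is increasing on $[0,\infty)$.
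\item[(b)] If $\psi_1$ is decreasing on $(-\infty,b)$ and $k_1(\cdot,\lambda)$ is decreasing (increasing) for each $\lambda\ge0$, then $\alpha_1(\lambda)$ is decreasing on $[0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $z\uparrow0$ in $u(t+z)=|z|\,k_1(z,\lambda)$. Since $k_1$ stays bounded below (above), we get $u(t-)\ge0$ $(\le0)$ for every $t\le b$. Hence the decreasing function $u$ is non-negative (non-positive) on $(-\infty,b)$.

The reversed hazard rate $f_Z/F_Z$ is decreasing (increasing) there. This standard fact \citep[see][]{bb} holds because concavity (convexity) of $\log f_Z$ makes the integrand in
\[
\frac{F_Z(t)}{f_Z(t)}=\int_0^\infty\frac{f_Z(t-y)}{f_Z(t)}\,dy
\]
increasing (decreasing) in $t$.

In either case, the product $uf_Z/(2F_Z)$ is decreasing. By two applications of Proposition \ref{avg}, the last quotient in \eqref{key} is decreasing in $t=b-\lambda$.

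(b) Apply the same argument to $-u$.
\end{proof}

\begin{theorem}\label{thm}
Write $\alpha_{1,0}=\alpha_1(0)$ and $\alpha_{1,\infty}=\lim_{\lambda\to\infty}\alpha_1(\lambda)$.
\begin{itemize}
\item[(a)] Under the hypotheses of Lemma \ref{main}(a), $\mathcal D_{1,\nu}$ has admissible range $[\alpha_{1,0},\alpha_{1,\infty}]$.
\item[(b)] Under the hypotheses of Lemma \ref{main}(b), $\mathcal D_{1,\nu}$ has admissible range $[\alpha_{1,\infty},\alpha_{1,0}]$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{main}, the limit exists and the stated endpoints are the infimum and supremum of $\alpha_1(\lambda)$. Apply Proposition \ref{quad}.
\end{proof}

This completes the proof of the main theorem. Since Proposition \ref{avg} preserves limits, we have also shown that
\begin{equation}\label{lim}
\alpha_{1,\infty}=1+\lim_{z\to-\infty}\frac{(c_{0,1}-\psi_1(z))f_Z(z)}{2F_Z(z)}.
\end{equation}

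\begin{remark}\label{supp}
A log-concave $f_Z$ may be positive only on a subinterval of $(-\infty,b)$, with endpoints $\ell<b'$. It is then enough to impose the conditions on $\psi_1$ and $k_1$ where these functions are defined. In case (a), the proof shows that $uf_Z/F_Z$ is non-negative and decreasing on $(\ell,b')$. It vanishes on $(b',b)$, so Proposition \ref{avg} applies on $(\ell,b)$. For case (b), use $-u$. If $\ell$ is finite, all members of the class coincide almost surely when $\lambda\ge b-\ell$. These values of $\lambda$ can be ignored, and the theorem holds with $\alpha_{1,\infty}$ read as the limit for $\lambda\uparrow b-\ell$.
\end{remark}

The method also shows that the condition on $k_1$, which restricts the choice of $\nu$, can often be dropped.

\begin{corollary}\label{cor}
Let $f_Z$ be positive and log-concave on $\Re$, and let $\psi_1$ be increasing (decreasing) on $\Re$. Then, for every $\nu$, the conclusion of part (a) (part (b)) of Theorem \ref{thm} holds.
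\end{corollary}

\begin{proof}
Changing the sign of $u$ if necessary, suppose that $u$ is decreasing. Then $J(uf_Z)(t)/F_Z(t)=E[u(Z)\mid Z\le t]\ge E[u(Z)]=0$. By Proposition \ref{avg}, this ratio is decreasing, and so is $F_Z/JF_Z=Jf_Z/JF_Z$. Their product $J(uf_Z)/JF_Z$ is therefore decreasing. Apply Proposition \ref{avg} once more, and then \eqref{key} and Proposition \ref{quad}.
\end{proof}

\begin{example}\label{exp}
Let $Z_1$ and $Z_2$ be independent exponential variables with means $\sigma_1$ and $\sigma_2$, and put $\kappa=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. Then $f_Z$ is positive and log-concave, and $\psi_1(z)=\kappa+(-z)_+$ is decreasing. The condition on $k_1$ requires $\nu\le\kappa$, which excludes the natural choice $\nu=\sigma_2$. Corollary \ref{cor} applies to every $\nu$.
\end{example}

\subsection{\textbf{Estimators of the Larger Location Parameter $\theta_2$}}

Now put $b=c_{0,2}-\beta$, $t=b-\lambda$, $u=c_{0,2}-\psi_2$ and $k_2(z,\lambda)=u(t+z)/|z|$ for $z<0$. By \eqref{d2}, we have $\delta_{2,\alpha}-\theta_2=Z_2-c_{0,2}+\alpha(t-Z)_+$, so the risk is minimized at
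\[
\alpha_2(\lambda)=\frac{J^2(uf_Z)(t)}{J^2(2F_Z)(t)}.
\]

\begin{theorem}
Let $f_Z$ be log-concave (log-convex) on $(-\infty,b)$. Write $\alpha_{2,0}=\alpha_2(0)$ and $\alpha_{2,\infty}=\lim_{\lambda\to\infty}\alpha_2(\lambda)$.
\begin{itemize}
\item[(a)] If $\psi_2$ is increasing on $(-\infty,b)$ and $k_2(\cdot,\lambda)$ is increasing (decreasing) for each $\lambda\ge0$, then $\mathcal D_{2,\beta}$ has admissible range $[\alpha_{2,0},\alpha_{2,\infty}]$.
\item[(b)] If $\psi_2$ is decreasing on $(-\infty,b)$ and $k_2(\cdot,\lambda)$ is decreasing (increasing) for each $\lambda\ge0$, then $\mathcal D_{2,\beta}$ has admissible range $[\alpha_{2,\infty},\alpha_{2,0}]$.
\end{itemize}
\end{theorem}

\begin{proof}
In terms of $u$ and $b$, the quotient and the hypotheses are exactly those of Lemma \ref{main}. Its proof shows that $\alpha_2(\lambda)$ is increasing in (a) and decreasing in (b). Apply Proposition \ref{quad}.
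\end{proof}

\section{\textbf{Isotonic Regression Estimators of Order Restricted Scale Parameters}}

In this section $\lambda=\theta_2/\theta_1\ge1$, the ratio $Z=Z_2/Z_1$ has density $f_Z$, and $\psi_r(z)=E[Z_1^r\mid Z=z]$ for $r=1,2$. Put $w=\psi_2f_Z$. In either class, finite risks imply $E[Z_1^2]<\infty$, so $w$ and $\psi_1f_Z$ are integrable. With $b$ as specified in each subsection, the following condition takes the place of log-concavity (log-convexity).
\begin{itemize}
\item[\textbf{(S)}] For each $y\in(0,1)$, the ratio $w(ys)/w(s)$ is defined and increasing (decreasing) in $s\in(0,b)$.
\end{itemize}
\citet{gm} assume this property separately for $f_Z$ and for $\psi_2(z)$ or $z^2\psi_2(z)$, which implies (S). Under (S), the positive functions
\[
\rho_j(s)=\Big(2\int_0^1y^j\,\frac{w(ys)}{w(s)}\,dy\Big)^{-1},\qquad j=0,2,
\]
are decreasing (increasing) on $(0,b)$. They play the part of $f_Z/(2F_Z)$.

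\subsection{\textbf{Estimators of the Smaller Scale Parameter $\theta_1$}}

Put $c=c_{0,1}$, $b=c/\nu$, $t=b/\lambda$, $\psi=\psi_1/\psi_2$ and $u=\psi-c$. Let $k_1(z,\lambda)=u(tz)/(1-z)$ for $0<z<1$. By \eqref{d1},
\[
\delta_{1,\alpha}/\theta_1-1=cZ_1-1+(\alpha-1)(c/t)Z_1(t-Z)_+,
\]
so the risk is a strictly convex quadratic in $\alpha$, minimized at
\begin{equation}\label{sc1}
\alpha_1(\lambda)=1+\frac{\int_0^t(t-z)u(z)w(z)\,dz}{c\,t^{-1}\int_0^t(t-z)^2w(z)\,dz}
=1+\frac{J^2(uw)(t)}{c\,J^2q(t)}.
\end{equation}
Here $q(s)=2s^{-3}\int_0^sz^2w(z)\,dz=w(s)/\rho_2(s)$. The second equality follows from Fubini's theorem and Taylor's formula
\[
\frac{(t-z)^2}{t}=\int_z^t(t-s)\frac{2z^2}{s^3}\,ds.
\]
Both $uw=\psi_1f_Z-cw$ and $q$ are integrable on $(0,b)$, since $Jq(b)=\int_0^b(1-z^2/b^2)w(z)\,dz$.

\begin{theorem}\label{thms}
Assume (S). Write $\alpha_{1,1}=\alpha_1(1)$ and $\alpha_{1,\infty}=\lim_{\lambda\to\infty}\alpha_1(\lambda)$.
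\begin{itemize}
\item[(a)] If $\psi$ is decreasing on $(0,b)$ and $k_1(\cdot,\lambda)$ is increasing (decreasing) for each $\lambda\ge1$, then $\mathcal D_{1,\nu}$ has admissible range $[\alpha_{1,1},\alpha_{1,\infty}]$.
\item[(b)] If $\psi$ is increasing on $(0,b)$ and $k_1(\cdot,\lambda)$ is decreasing (increasing) for each $\lambda\ge1$, then $\mathcal D_{1,\nu}$ has admissible range $[\alpha_{1,\infty},\alpha_{1,1}]$.
\end{itemize}
In both cases, $\alpha_{1,\infty}=1+c^{-1}\lim_{s\downarrow0}u(s)\rho_2(s)$.
\end{theorem}

\begin{proof}
In (a), let $z\uparrow1$ in $u(tz)=(1-z)k_1(z,\lambda)$. As in Lemma \ref{main}, the decreasing function $u$ is non-negative (non-positive) on $(0,b)$. Hence $uw/q=u\rho_2$ is decreasing. By two applications of Proposition \ref{avg}, the quotient in \eqref{sc1} is decreasing in $t=b/\lambda$ and has the stated limit. In (b), apply this argument to $-u$. Proposition \ref{quad} completes the proof.
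\end{proof}

\begin{example}
Let $Z_1$ and $Z_2$ be independent standard gamma variables with shapes $a_1$ and $a_2$, and take $\nu=1/a_2$. Then $c=1/(a_1+1)$, $b=ca_2$,
\[
u(z)=\frac{z-b}{a_1+a_2+1}\qquad\text{and}\qquad w(z)\propto\frac{z^{a_2-1}}{(1+z)^{a_1+a_2+2}}.
\]
Part (b) applies, and $\rho_2(0+)=(a_2+2)/2$. Thus
\[
\alpha_{1,\infty}=1-\frac{a_2(a_2+2)}{2(a_1+a_2+1)},
\]
in agreement with Example 4.1.1 of \citet{gm}.
\end{example}

\subsection{\textbf{Estimators of the Larger Scale Parameter $\theta_2$}}

Put $c=c_{0,2}$, $b=\beta/c$, $t=b/\lambda$, $\psi^*(z)=\psi_1(z)/(z\psi_2(z))$ and $u=\psi^*-c$. Let $k_2(z,\lambda)=u(tz)/(z^{-1}-1)$ for $0<z<1$. By \eqref{d2},
\[
\delta_{2,\alpha}/\theta_2-1=cZ_2-1+\alpha cZ_1(t-Z)_+ .
\]
The function $p(z)=zu(z)w(z)=\psi_1(z)f_Z(z)-czw(z)$ is integrable on $(0,b)$, and by \eqref{fub} the risk is minimized at
\begin{equation}\label{sc2}
\alpha_2(\lambda)=\frac{E[(1-cZ_2)Z_1(t-Z)_+]}{c\,E[Z_1^2(t-Z)_+^2]}
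=\frac{J^2p(t)}{c\,J^2(2Jw)(t)}.
\end{equation}

\begin{theorem}
Assume (S). Write $\alpha_{2,1}=\alpha_2(1)$ and $\alpha_{2,\infty}=\lim_{\lambda\to\infty}\alpha_2(\lambda)$.
\begin{itemize}
\item[(a)] If $\psi^*$ is decreasing on $(0,b)$ and $k_2(\cdot,\lambda)$ is increasing (decreasing) for each $\lambda\ge1$, then $\mathcal D_{2,\beta}$ has admissible range $[\alpha_{2,1},\alpha_{2,\infty}]$.
\item[(b)] If $\psi^*$ is increasing on $(0,b)$ and $k_2(\cdot,\lambda)$ is decreasing (increasing) for each $\lambda\ge1$, then $\mathcal D_{2,\beta}$ has admissible range $[\alpha_{2,\infty},\alpha_{2,1}]$.
\end{itemize}
In both cases, $\alpha_{2,\infty}=c^{-1}\lim_{s\downarrow0}u(s)\rho_0(s)$.
\end{theorem}

\begin{proof}
In (a), letting $z\uparrow1$ in $u(tz)=(z^{-1}-1)k_2(z,\lambda)$ shows that the decreasing function $u$ is non-negative (non-positive) on $(0,b)$. Hence $p/(2Jw)=u\rho_0$ is decreasing. Apply Proposition \ref{avg} twice to \eqref{sc2}, and then Proposition \ref{quad}. In (b), use $-u$.
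\end{proof}

\end{document}
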